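# An Elementary Proof of the KL Guarantee for the Best-of-n Alignment Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$n$ sampling aligns a generative model by drawing $n$ responses and keeping the one with the largest reward. Beirami et al. (2025) proved that the resulting policy is within KL divergence $\log n-(n-1)/n$ of the reference policy. Their proof, and the later proof of Mroueh (2024), order the responses by reward, pass to a continuous model by data processing, and compute the divergence in that model. We give a proof with none of these steps. It starts from the observation that if all $n$ samples lie in a set, then so does the output. One application of the AM–GM inequality, integrated over $(0,1)$, then gives the sharp constant. The reward never enters, so the proof covers ties, infinite alphabets, and every other rule for selecting one of $n$ i.i.d. samples.

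## 1 Introduction

Alignment methods try to raise the reward of a language model while keeping it close to a reference policy $\pi_{\rm ref}$. Closeness is usually measured by the KL divergence,

$$
D_{\rm KL}(q\|p):=E_{y\sim q}\log\frac{q(y)}{p(y)},
$$

where logarithms are natural. The best-of-$n$ policy is a standard baseline in this setting (Stiennon et al., 2020; Gao et al., 2023), and its divergence is commonly reported as

$$
\widetilde{\rm KL}_n:=\log n-\frac{n-1}{n}. \tag{1}
$$

This value is exact when the reward has a continuous distribution (Hilton & Gao, 2022). The main theorem of Beirami et al. (2025, Theorem 3.1) states that it is an upper bound for a model with finitely many responses and distinct rewards. Mroueh (2024) derived the bound from the data processing inequality, and extended it to more general rewards, alphabets and divergences. That is the simplest earlier proof we know of. More recently, Kulynych & Asoodeh (2026) bounded the effect of best-of-$n$ on bounded performance measures directly, as an alternative to KL-based guarantees.

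**Best-of-$n$.** Fix a prompt $x$ and write $p:=\pi_{\rm ref}(\cdot|x)$. Draw $y_1,\dots,y_n$ independently from $p$ and return $y_K$, where $K$ maximizes the reward $r(x,y_k)$ over $k\in\{1,\dots,n\}$. The law of $y_K$ is denoted by $\pi^{(n)}(\cdot|x)$.

**Example 1** (Beirami et al., 2025). Let $p$ be uniform on $\{0,1\}$, and let $1$ have the larger reward. Best-of-$n$ returns $0$ with probability $2^{-n}$. No other way of choosing $K$ can make this probability smaller, because with probability $2^{-n}$ every sample equals $0$.

We show that the constraint seen in Example 1, applied to sets of responses, is enough to prove the theorem. Section 2 states the constraint and Section 3 gives the proof. Section 4 treats the companion bound on the win rate.

## 2 Best-of-n as a Selection Policy

For readability, we take $p$ to be discrete and discard responses with $p(y)=0$. General spaces are covered after Corollary 3.2.

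**Definition 2.1.** Let $y_1,\dots,y_n$ be i.i.d. with law $p$. A *selection policy* is the law $q$ of $y_K$, where $K\in\{1,\dots,n\}$ is a random index that may depend on the samples in any way.

Best-of-$n$ is a selection policy, however ties are broken. So are majority voting and tournaments under a pairwise judge, which need not follow any fixed ranking of the responses.

**Lemma 2.2.** *For every selection policy $q$ and every set $A$ of responses,*

$$
p(A)^n\le q(A)\le n\,p(A). \tag{2}
$$

*Proof.* If all the samples lie in $A$, then $y_K$ does. If $y_K$ lies in $A$, then some sample does, and the union bound applies. ∎

This lemma is not new. Applied to the complement of $A$, the lower bound is the classical feasibility condition for symmetric auctions (Matthews, 1984; Border, 1991). For best-of-$n$, it also follows from Kulynych & Asoodeh (2026, Theorem 5.1).

## 3 Upper Bound on the KL Divergence

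We now state and prove the main result.

**Theorem 3.1.** *For every $n\in\mathbb N$ and every selection policy $q$,*

$$
D_{\rm KL}(q\|p)\le\log n-\frac{n-1}{n}.
$$

*In particular, $D_{\rm KL}(\pi^{(n)}(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\le\widetilde{\rm KL}_n$ for every prompt $x$ and every reward.*

*Proof.* If $n=1$ then $q=p$, so let $n\ge2$. Put

$$
c:=\frac{n-1}{n},\qquad w(y):=\frac{q(y)}{n\,p(y)},\qquad A_t:=\{y: w(y)\le t\}.
$$

By (2), $0\le w\le1$. A response $y$ belongs to $A_t$ exactly when $t\ge w(y)$, so

$$
\int_0^1p(A_t)\,dt=E_p[1-w]=c,
\qquad
\int_0^1\frac{q(A_t)}{t}\,dt=E_q\log\frac1w=\log n-D_{\rm KL}(q\|p). \tag{3}
$$

Apply the AM–GM inequality to $q(A_t)/t$ and $n-1$ copies of $t^{1/(n-1)}$, and then use (2):

$$
\frac{q(A_t)}{t}+(n-1)\,t^{1/(n-1)}\;\ge\;n\,q(A_t)^{1/n}\;\ge\;n\,p(A_t). \tag{4}
$$

Since $\int_0^1t^{1/(n-1)}dt=c$, integrating (4) over $(0,1)$ gives

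$$
\log n-D_{\rm KL}(q\|p)+(n-1)c\;\ge\;nc,
$$

which is the claim. ∎

**Corollary 3.2.** *For every distribution $\mu$ over prompts,*

$$
E_{x\sim\mu}\,D_{\rm KL}(\pi^{(n)}(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))\le\widetilde{\rm KL}_n .
$$

*Proof.* Average Theorem 3.1 over $x$. ∎

The proof of Theorem 3.1 also holds on an arbitrary measurable space. By (2), $q$ has a density $dq/dp$ with values in $[0,n]$, and we take $w:=\frac1n\,dq/dp$. In both settings, (3) only exchanges the order of integration of a nonnegative function.

To see where the comparison term in (4) comes from, consider best-of-$n$ with a continuously distributed reward. There $w=U^{n-1}$, where $U$ is the reward quantile, which is uniform under $p$. Thus $p(A_t)=t^{1/(n-1)}$ and $q(A_t)=p(A_t)^n$, and both steps of (4) are equalities. In particular, the constant in Theorem 3.1 cannot be improved.

### 3.1 Relation to Earlier Proofs

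The two earlier proofs have the same three steps.

| Step | Beirami et al. (2025) | Mroueh (2024) |
|---|---|---|
| Represent the policy | Sort the responses, couple them to uniform variables, and derive the probability mass function | Write the rewards as monotone images of exponential variables, and map rewards back to responses |
| Compare with a continuous model | Apply nonnegativity of KL divergence on the quantile interval of each response | Apply the data processing inequality |
| Solve the continuous model | Evaluate $\int_0^1nv^{n-1}\log(nv^{n-1})\,dv$ | Compute the divergence of a maximum of $n$ exponentials from one exponential |

Mroueh's argument can be shortened by using uniform variables in place of exponentials, but all three steps remain.

The proof above never determines the policy. It uses no ranking by reward, no quantile coupling, and no property of KL divergence other than its definition. Its only analytic inequality is AM–GM, and the only functions whose antiderivatives it needs are $1$, $1/t$ and $t^{1/(n-1)}$. The continuous formula (1), which the earlier proofs must establish separately, comes out as a case of equality.

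The ingredients are classical. The identities (3) are instances of the layer cake formula (Lieb & Loss, 2001). In auction theory, $w$ is the interim allocation, that is, the probability that a bidder of type $y$ wins. Testing feasibility on its level sets is an idea from that literature (Matthews, 1984; Border, 1991). Moreover, the inequality between the two ends of (4) can be rewritten as

$$
E_p(t-w)_+\le E(t-U^{n-1})_+ ,\qquad U\sim\mathcal U[0,1].
$$

This is the majorization form of the feasibility condition (Hart & Reny, 2015; Kleiner et al., 2021), so the extension to all selection policies could also be deduced from those works. Our contribution is the direct derivation (3)–(4), which invokes none of these results.

### 3.2 Positivity of the Gap

Beirami et al. (2025) also showed that (1) is not exact for discrete models. This can be read off from the case of equality in (4). The details are in Appendix A.1.

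**Corollary 3.3.** *If $n\ge2$ and $p$ is discrete, then every selection policy satisfies $D_{\rm KL}(q\|p)<\widetilde{\rm KL}_n$.*

## 4 Win Rate of Selection Policies

Write $r(y)$ for $r(x,y)$. With $y\sim q$ and $z\sim p$ independent, the win rate of $q$ against $p$ is

$$
\mathcal W_r(q\|p):=P[r(y)>r(z)]+\tfrac12P[r(y)=r(z)].
$$

Beirami et al. (2025, Theorem 5.3) bound the win rate of best-of-$n$ by $n/(n+1)$. They motivate this value by the symmetry of $n+1$ samples, and prove the bound from the probability mass function. For completeness, Appendix A.2 turns their symmetry argument into a proof that allows ties. Hence this guarantee does not need the mass function either.

**Theorem 4.1.** *For every selection policy $q$ and every reward $r$,*

$$
\mathcal W_r(q\|p)\le\frac n{n+1}.
$$

## 5 Conclusion

We proved the bound $\log n-(n-1)/n$ of Beirami et al. (2025) from two elementary bounds on the probability of a set (Lemma 2.2) and one use of AM–GM (Theorem 3.1). The proof needs neither distinct rewards nor a finite alphabet, and it shows that the bound is strict for discrete models when $n\ge2$ (Corollary 3.3). We did not address their quantitative bounds on the gap or their KL estimator.

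## Impact Statement

This work simplifies the proof of a known guarantee and introduces no new algorithm. The guarantee holds even for a faulty or adversarial selector, provided that it returns one of $n$ i.i.d. samples unchanged. It limits drift from the reference policy, but does not certify that the selected responses are safe.

## A Proofs of the Remaining Results

### A.1 Proofs of Section 3

*Proof of Corollary 3.3.* Suppose that equality holds in Theorem 3.1. Then the two ends of (4) have the same finite integral, so both steps of (4) are equalities for almost every $t\in(0,1)$.

Equality in AM–GM forces all $n$ terms to equal $t^{1/(n-1)}$. Hence $p(A_t)=t^{1/(n-1)}$ for almost every $t$. Both sides are right-continuous and equal $1$ at $t=1$, so they agree on all of $[0,1]$.

Thus $w$ has a continuous distribution function under $p$. This is a contradiction, since each response $y$ places mass at least $p(y)>0$ at the value $w(y)$. ∎

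### A.2 Proofs of Section 4

*Proof of Theorem 4.1.* Draw $y_0\sim p$ independently of $(y_1,\dots,y_n,K)$. Divide one unit of credit equally among the indices $j\in\{0,\dots,n\}$ that maximize $r(y_j)$, and let $S$ be the share of index $0$. By symmetry, $E[S]=1/(n+1)$.

If $r(y_0)<r(y_K)$, then $S=0$. If $r(y_0)=r(y_K)$, then the distinct indices $0$ and $K$ receive equal shares, so $S\le\frac12$. In all cases $S\le1$. Therefore

$$
\frac1{n+1}=E[S]\le P[r(y_0)>r(y_K)]+\tfrac12P[r(y_0)=r(y_K)]=1-\mathcal W_r(q\|p).
$$

Rearranging gives the claim. ∎
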